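# How small must ε be? The ranking error of the Bradley-Terry-ε model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bradley-Terry-ε model adds ε pseudo-wins to both sides of every compared pair, so that a ranking exists even when the strong connection condition fails. We ask how much accuracy this costs. Suppose that each object meets about $d$ random opponents, and that the mean entropy of a game is at most of order $\kappa$. With no bound on the ratios of the merits, we prove that the worst-case ranking error has the exact order
$$d^{-1}+\kappa^{1/2}d^{-1/2}+\varepsilon^{1/4}d^{-1/2},$$
and that the first two terms are the minimax rate. The ranking is therefore rate-optimal for all $\kappa$ at once if and only if $\varepsilon=O(d^{-2})$. The same formula, with a rescaled parameter, holds for the Conner-Grant perturbation and for Bayesian ranking with a Gamma prior. The main tool is a deterministic inequality. For any data on $t$ objects, the changes in the fitted probabilities of the games, each deleted in turn, add up to at most $2(t-1)$.

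## 1. Introduction

When only some pairs of objects are compared, the objects are commonly ranked by fitting the model of Bradley and Terry (1952). There are $t\ge2$ objects with merits $u_i=e^{\beta_i}$, and $i$ beats $j$ with probability
$$p_{ij}=\frac{u_i}{u_i+u_j}=\sigma(\beta_i-\beta_j),\qquad \sigma(x)=\frac1{1+e^{-x}}.$$
Write $a_{ij}$ for the number of wins of $i$ over $j$, and $n_{ij}=a_{ij}+a_{ji}$. Ford (1957) showed that a unique maximum likelihood estimate (MLE) exists exactly when the directed graph of wins is strongly connected.

Several remedies are available when it is not. Conner and Grant (2000) added a constant to every $a_{ij}$. Caron and Doucet (2012) put a Gamma prior on the merits. Yan (2016) introduced the Bradley-Terry-ε model, in which $a_{ij}$ becomes $a_{ij}+\varepsilon I(n_{ij}>0)$. The ranking did not change with ε in Yan's examples, and Yan conjectured that it never does. The suggested value was $\varepsilon=(\log t/t)^{1/2}$, which gives consistency on dense designs when $\max u_i/u_j=o(\sqrt{t/\log t})$. More recently, Glickman (2026) discussed tuning pseudo-games by elicitation and cross-validation.

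A main reason for strong connection to fail is that the merits are far apart. This is the case least covered by existing theory. The bounds of Chen et al. (2019) and of Han, Luo and Xu (2026) deteriorate with the range of the merits, and those of Bong and Rinaldo (2022) need a lower bound on the Fisher information. The closest work is that of Chen, Gao and Zhang (2022), who found the minimax ranking error for regularly spaced log-merits with a wide range. They attain it by a divide-and-conquer algorithm, and their upper bound requires the number of games per compared pair to grow faster than $\log t$.

In this paper we determine how the accuracy of the ranking depends on ε, with one game per compared pair and no bound on the merits. For example, suppose that each pair meets with probability $1/2$ and that the better object always wins. The average object is then misplaced by order $t^{1/2}$ positions when $\varepsilon=1$, by order $t^{3/8}(\log t)^{1/8}$ when $\varepsilon=(\log t/t)^{1/2}$, and by a bounded number when $\varepsilon=t^{-2}$.

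Section 2 gives the deletion inequality. Section 3 states the exact order of the ranking error. Section 4 compares the three remedies, and Section 5 contains some discussion. The proofs are in Appendices A–C.

## 2. Stability of the perturbed fit

We treat the three remedies together. Let $\psi(x)=\log(1+e^{-x})$ and
$$F(\beta)=\sum_{i\ne j}\tilde a_{ij}\,\psi(\beta_i-\beta_j)+\alpha\sum_i(e^{\beta_i}-\beta_i-1),\qquad \tilde a_{ij}=a_{ij}+\varepsilon I(n_{ij}>0)+\varepsilon'. \tag{1}$$
The constants $\varepsilon,\varepsilon',\alpha$ are nonnegative and not all zero.

- Using ε alone gives the Bradley-Terry-ε model.
- Using $\varepsilon'$ alone gives the Conner-Grant perturbation.
- Using α alone gives the posterior mode under independent Gamma priors of shape $1+\alpha$. The rate of the prior only rescales the fitted merits, so we have set it equal to α.

The function $F$ is convex and nonnegative. It is coercive if $\alpha>0$. Otherwise it is coercive modulo shifts on the components of the graph $\{\tilde a_{ij}>0\}$. The penalized MLE (PMLE) $\hat\beta$ is its minimizer of least norm, and $\hat p_{ij}=\sigma(\hat\beta_i-\hat\beta_j)$.

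We allow a game to award scores $y$ and $1-y$, for any $y\in[0,1]$, so that a tie can be counted as half a win. Then $a_{ij}$ is the total score of $i$ against $j$. For a game τ between $i$ and $j$, write $\hat p_\tau=\hat p_{ij}$, and let $\hat p_\tau^{\,-}$ be the same probability fitted after τ is deleted from the data.

**Theorem 1.** *For every design, all outcomes, and all $\varepsilon,\varepsilon',\alpha$ as above,*
$$\sum_\tau|\hat p_\tau-\hat p_\tau^{\,-}|\le 2(t-1).$$

The bound does not depend on the number of games, the fitted range or the penalty. Its order is best possible. If the design is a tree whose pairs each split two games, the sum tends to $t-1$ as $\varepsilon\to0$ with $\varepsilon'=\alpha=0$.

First-order deletion formulas based on leverages go back to Pregibon (1981), whereas Theorem 1 concerns the exact refits. Its proof uses the electrical view of the model, as in Hendrickx, Olshevsky and Saligrama (2019) and Chen (2023), together with the self-concordance of the logistic loss (Bach, 2010).

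## 3. The ranking error

For $i<j$, let $n_{ij}=n_{ji}$ be independent Bernoulli($q$) variables, and put $d=qt$. Independently of the design, let $y_{ij}=1-y_{ji}$ be independent outcomes with means $p_{ij}$. We observe the $n_{ij}$ and $a_{ij}=n_{ij}y_{ij}$.

A ranking is a permutation $r$ of $\{1,\dots,t\}$, with $r_i=t$ for the best object. The ranking $\hat r$ sorts $\hat\beta$, with ties broken by label. Let $\mu_i=\sum_{j\ne i}p_{ij}$ be the expected score of $i$ in a round robin, and let $\mu_{(1)}\le\dots\le\mu_{(t)}$ be the sorted values. Our loss is
$$D(r)=\frac1{t^2}\sum_i|\mu_i-\mu_{(r_i)}|. \tag{2}$$
It compares the object placed in each position with the object that belongs there. In the Bradley-Terry model, $D(r)=0$ exactly when $r$ sorts the merits. When the better object always wins, $t^2D(r)$ is Spearman's footrule distance from the true ranking.

We measure the noise by
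$$\kappa=\inf_\beta\frac1{t^2}\sum_{i\ne j}p_{ij}\,\psi(\beta_i-\beta_j). \tag{3}$$
In the Bradley-Terry model, $t^2\kappa$ is the total entropy of a round robin. Thus κ is of order one for bounded merit ratios and is small when upsets are rare. Let $\mathcal U(\kappa_0)$ be the set of merit vectors with $\kappa\le\kappa_0$. The set $\mathcal U(1)$ contains all merit vectors.

The size of the perturbation is measured by
$$\delta_0=\varepsilon+\frac{\varepsilon'}q+\frac\alpha d,\qquad \delta=\min(1,\delta_0).$$
We assume from now on that $\varepsilon\le2$, which covers the values used by Yan (2016). The letter $c$ denotes positive absolute constants, and $\asymp$ denotes equality up to absolute constant factors.

**Theorem 2.** *Let $1\le d\le t/2$ and $0<\kappa_0\le1$.*

*(a) The ranking given by the PMLE satisfies*
$$\sup_{u\in\mathcal U(\kappa_0)}E\,D(\hat r)\ \asymp\ \frac1d+\sqrt{\frac{\kappa_0}d}+\frac{\delta^{1/4}}{\sqrt d}.$$

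*(b) With the infimum taken over all ranking methods,*
$$\inf_r\sup_{u\in\mathcal U(\kappa_0)}E\,D(r)\ \asymp\ \frac1d+\sqrt{\frac{\kappa_0}d}.$$

*Hence $\hat r$ is rate-optimal on $\mathcal U(\kappa_0)$ if and only if $\delta=O(\kappa_0^2+d^{-2})$.*

The theorem rests on two lemmas, proved in Appendices B and C. The first gives the upper bounds and does not assume the Bradley-Terry model. The second gives the lower bounds.

**Lemma 1.** *For any $0<q\le1$ and any independent outcomes $y_{ij}\in[0,1]$,*
$$E\,D(\hat r)\le\frac{40}d+13\sqrt{\frac{\kappa+\sqrt\delta}{d}}.$$

**Lemma 2.** *Let $1\le d\le t/2$ and $0<\kappa_0\le1$.*

*(a) Every ranking method has $\sup_{\mathcal U(\kappa_0)}E\,D(r)\ge c\,(1/d+\sqrt{\kappa_0/d})$.*

*(b) There is an absolute constant $K_0$ such that, if $y_{ij}=I(i>j)$ and $d\sqrt\delta\ge K_0$, then $E\,D(\hat r)\ge c\,\delta^{1/4}/\sqrt d$.*

*Proof of Theorem 2.* Lemma 1 gives the upper bound in (a), and taking $\delta=d^{-2}$ gives the one in (b). Lemma 2(a) gives the lower bound in (b). It also gives the lower bound in (a) when $d\sqrt\delta<K_0$, since then $\delta^{1/4}/\sqrt d\le\sqrt{K_0}/d$.

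In the remaining case, take $u_i=e^{i/w}$ and let $w\to0$. These vectors eventually lie in $\mathcal U(\kappa_0)$, and $p_{ij}\to I(i>j)$. For binary outcomes the risk is continuous in $(p_{ij})$, so Lemma 2(b) supplies the third term. ∎

**Remark 1.** Suppose, as in Chen, Gao and Zhang (2022), that consecutive log-merits differ by between $1/w$ and $C_0/w$, where $1\le w\le t$ and $C_0$ is fixed. Then $\kappa\le2w/t$ by (11) below. Also $\mu_{(k+1)}-\mu_{(k)}\ge\sigma'(2C_0)$, because at least $w$ objects lie within $w$ positions of $k$ and each contributes at least $\sigma'(2C_0)/w$. The number of inversions of a permutation is at most its footrule distance (Diaconis and Graham, 1977). So for $\delta\le d^{-2}$, Lemma 1 bounds the expected number of inverted pairs by
$$O\big(t/q+t\sqrt{w/q}\,\big).$$
When $qw\ge1$, this is their polynomial rate $t\sqrt{w/(Lq)}$ at $L=1$ game per pair. Their upper bound assumes $L/\log t\to\infty$ and $qw/\log t\to\infty$. Neither assumption is needed here, and a single convex fit suffices without knowledge of $w$.

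**Remark 2.** The two extreme orders are known in other settings. Counting wins achieves $d^{-1/2}$ (Wauthier, Jordan and Jojic, 2013), and $d^{-1}$ is the minimax order in noisy sorting (Mao, Weed and Rigollet, 2018). Theorem 2 shows that the PMLE passes through every order between them as ε varies.

## 4. Comparison with the Conner-Grant and Bayesian rankings

Table 1 specializes Theorem 2 to the three remedies, with $d\to\infty$.

**Table 1.** The cost of each remedy.

| Method | Term added to the minimax rate | Optimal for all $\kappa_0$ if and only if |
|---|---|---|
| Bradley-Terry-ε | $\varepsilon^{1/4}d^{-1/2}$ | $\varepsilon=O(d^{-2})$ |
| Conner-Grant | $\min(1,t\varepsilon'/d)^{1/4}d^{-1/2}$ | $\varepsilon'=O(1/(td))$ |
| Gamma prior of shape $1+\alpha$ | $\min(1,\alpha/d)^{1/4}d^{-1/2}$ | $\alpha=O(1/d)$ |

The total pseudo-count given to one object is about $d\varepsilon$, $t\varepsilon'$ or α, respectively. All three conditions say that this total must be $O(1/d)$. In terms of rates, restricting the perturbation to the compared pairs has the same effect as multiplying the Conner-Grant constant by $q$. A Gamma prior with a fixed shape greater than one has error of order $d^{-3/4}$ on data without upsets, where $d^{-1}$ is attainable.

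The lemmas also measure how far the ranking is from being robust to ε. On data without upsets and with $d$ large, the triangle inequality shows that the rankings for $\varepsilon=1$ and $\varepsilon=d^{-2}$ differ, in expectation, by order $t/\sqrt d$ positions per object.

## 5. Discussion

The exponent $1/4$ has an informal explanation. The penalty confines most fitted log-merits to a range of order $\varepsilon^{-1/2}$. The fit therefore treats about $d\sqrt\varepsilon$ opponents of each object as near equals, however different they really are. The balance of weaker and stronger objects among these opponents fluctuates by $(d\sqrt\varepsilon)^{1/2}$. Dividing by $d$ gives the third term of Theorem 2. This error comes from the luck of the schedule, and it is present even when no game is random.

For ranking, the results support taking ε of order $d^{-2}$ or smaller. They do not address forecasting under logarithmic loss, where a very small ε may be harmful. The constants in the lower bounds have not been optimized.

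Lemma 1 applies to data with ties or home-field advantage, provided that they are fitted by (1). We have not treated the fits that estimate a tie or home-field parameter jointly with the merits, since Lemma 3 below does not cover them. Theorem 1 holds for all designs, but we do not know the analogue of Theorem 2 for nonuniform ones.

## Appendix A

Put $N_{kl}=\tilde a_{kl}+\tilde a_{lk}$. Differentiating (1) gives
$$\partial_kF(\beta)=M_k(\beta)-\sum_{l\ne k}\tilde a_{kl}-\alpha,\qquad M_k(\beta)=\sum_{l\ne k}N_{kl}\,\sigma(\beta_k-\beta_l)+\alpha e^{\beta_k}. \tag{4}$$
Let $\mathbf e_1,\dots,\mathbf e_t$ be the unit vectors. The next lemma is a maximum principle.

**Lemma 3.** *Suppose that $\nabla F(\beta)-\nabla F(\beta')=z(\mathbf e_i-\mathbf e_j)$ with $i\neq j$. Put $\Delta=\beta-\beta'$, $\theta=\Delta_i-\Delta_j$ and $J_{kl}=N_{kl}\{\sigma(\beta_k-\beta_l)-\sigma(\beta'_k-\beta'_l)\}$. Then:*

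*(a) $z\theta\ge\sum_{k<l}|J_{kl}|\,|\Delta_k-\Delta_l|$, and $z\theta>0$ if $z\ne0$.*

*(b) $|\Delta_k-\Delta_l|\le|\theta|$ whenever $N_{kl}>0$.*

*(c) $\sum_{l\ne i}|J_{il}|\le|z|$.*

*Proof.* By exchanging β and $\beta'$ we may assume that $z\ge0$. Let $f$ be nondecreasing with $f(0)=0$. Multiply the $k$th coordinate of the hypothesis by $f(\Delta_k)$ and sum over $k$. By (4),
$$\sum_{k<l}J_{kl}\{f(\Delta_k)-f(\Delta_l)\}+\alpha\sum_k(e^{\beta_k}-e^{\beta'_k})f(\Delta_k)=z\{f(\Delta_i)-f(\Delta_j)\}. \tag{5}$$
Every term on the left is nonnegative.

Taking $f(x)=x$ gives the inequality in (a). If $z\theta=0$, all terms vanish, so $J=0$ and $\alpha\Delta=0$. Then $z=0$, and (b) and (c) hold. This also completes the proof of (a).

Otherwise $z>0$ and $\theta>0$. Take $f$ continuous, constant on $[\Delta_j,\Delta_i]$ and strictly increasing outside this interval. All terms of (5) vanish. So if $N_{kl}>0$, either $\Delta_k=\Delta_l$ or both lie in $[\Delta_j,\Delta_i]$. This proves (b) and shows that $J_{il}\ge0$. If $\alpha>0$, we also get $f(\Delta_i)=0=f(0)$, which forces $\Delta_i\ge0$. Hence
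$$z=\sum_{l\neq i}J_{il}+\alpha(e^{\beta_i}-e^{\beta'_i})\ge\sum_{l\neq i}|J_{il}|.\qquad∎$$

*Proof of Theorem 1.* Let $\omega_\tau=1+2\varepsilon$ if τ is the only game of its pair, and $\omega_\tau=1$ otherwise. Regard each game as an edge of conductance $c_\tau=\omega_\tau\hat p_\tau(1-\hat p_\tau)$. For a game τ between $i$ and $j$, the effective conductance between $i$ and $j$ through the other games is
$$b_\tau=\min_{v:\,v_i-v_j=1}\ \sum_{\tau'\ne\tau}c_{\tau'}(\nabla_{\tau'}v)^2,$$
where $\nabla_{\tau'}v$ is the difference of $v$ across $\tau'$. Foster's (1949) theorem states that $\sum_\tau c_\tau/(c_\tau+b_\tau)$ equals $t$ minus the number of components. Since $\min(1,c_\tau/b_\tau)\le2c_\tau/(c_\tau+b_\tau)$, it suffices to show that
$$|\hat p_\tau-\hat p_\tau^{\,-}|\le c_\tau/b_\tau\quad\text{whenever }b_\tau>0.$$

Deleting τ lowers $\tilde a_{ij}$ and $\tilde a_{ji}$ by $\omega_\tau x$ and $\omega_\tau(1-x)$, for some $x\in[0,1]$. Let $F^-$ be the new objective and $\beta'$ its PMLE. Then
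$$\nabla F^-(\hat\beta)-\nabla F^-(\beta')=z(\mathbf e_i-\mathbf e_j),\qquad z=\omega_\tau(x-\hat p_{ij}). \tag{6}$$
Exchanging $i$ and $j$ if necessary, assume that $z\ge0$. We apply Lemma 3 to $F^-$. Its weight $N_{kl}$ is at least the sum of $\omega_{\tau'}$ over the remaining games between $k$ and $l$.

If $z=0$, part (a) shows that Δ is constant across every remaining game. These games connect $i$ to $j$ because $b_\tau>0$, so $\hat p_\tau=\hat p^{\,-}_\tau$.

If $z>0$, then $\theta>0$. Since $|\sigma''|\le\sigma'$, for $|v|\le\theta$ we have
$$|\sigma(s)-\sigma(s-v)|\ge\sigma'(s)(1-e^{-|v|})\ge\sigma'(s)\,|v|\,\frac{1-e^{-\theta}}\theta.$$
Parts (a) and (b) of Lemma 3 now give
$$z\theta\ge\frac{1-e^{-\theta}}\theta\sum_{\tau'\ne\tau}c_{\tau'}(\nabla_{\tau'}\Delta)^2\ge(1-e^{-\theta})\,\theta\, b_\tau.$$
Finally, $\sigma(s-\theta)\ge e^{-\theta}\sigma(s)$ and $z\le\omega_\tau(1-\hat p_{ij})$. Therefore
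$$0\le\hat p_{ij}-\hat p^{\,-}_\tau\le\hat p_{ij}(1-e^{-\theta})\le\hat p_{ij}\,z/b_\tau\le c_\tau/b_\tau.\qquad∎$$

## Appendix B

We first bound the cost of confining the log-merits to an interval. Let $\mathcal L(\beta)=\sum_{i\ne j}p_{ij}\psi(\beta_i-\beta_j)$.

**Lemma 4.** *For every $R>0$, the minimum $\Phi(R)$ of $\mathcal L$ on $[-R,0]^t$ is at most $t^2(\kappa+1/R)$.*

*Proof.* Let γ attain the minimum. The derivative $\partial_i\mathcal L(\gamma)=\sum_{j\ne i}\{\sigma(\gamma_i-\gamma_j)-p_{ij}\}$ is nonnegative if $\gamma_i=-R$, nonpositive if $\gamma_i=0$, and zero otherwise. Let λ be its sum over the objects with $\gamma_i=-R$, and let $W(x)=\sum_je^{-|\gamma_j-x|}$. For $-R<x<0$, the terms within $\{i:\gamma_i<x\}$ cancel, so
$$\lambda=\sum_{\gamma_i<x\le\gamma_j}\{\sigma(\gamma_i-\gamma_j)-p_{ij}\}\le\sum_{\gamma_i<x}e^{\gamma_i-x}\sum_{\gamma_j\ge x}e^{x-\gamma_j}\le\frac{W(x)^2}4.$$
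Since $\int_{\mathbb R}W=2t$, it follows that $\lambda\le t^2/R^2$.

By convexity, $\Phi(R')\ge\Phi(R)-\lambda(R'-R)$ for $R'>R$. Hence $\Phi(R)-\Phi((1+h)R)\le ht^2/R$ for all $h,R>0$. Sum this along $R,(1+h)R,(1+h)^2R,\dots$ and use $\Phi(\infty)=t^2\kappa$. This gives $\Phi(R)\le t^2\kappa+(1+h)t^2/R$. Now let $h\to0$. ∎

We have $\psi(x)+\psi(-x)\le|x|+2$, and $e^x-x-1\le|x|$ for $x\le0$. So the expected penalty at any point of $[-R,0]^t$ is at most $qt^2\delta_0(R+1)$. Comparing $\hat\beta$ with the minimizer in Lemma 4 for $R=\delta^{-1/2}$ gives
$$E\,F(\hat\beta)\le qt^2\big(\kappa+3\delta_0/\sqrt\delta\big). \tag{7}$$

For every pair, whether compared or not, define the residual
$$g_{ij}(\beta)=y_{ij}+\varepsilon-(1+2\varepsilon)\sigma(\beta_i-\beta_j).$$
Then $g_{ji}=-g_{ij}$, $|g_{ij}|\le3$, and
$$\partial_iF(\beta)=-\sum_{j\ne i}n_{ij}g_{ij}(\beta)+\varepsilon'\sum_{j\ne i}\{2\sigma(\beta_i-\beta_j)-1\}+\alpha(e^{\beta_i}-1). \tag{8}$$

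*Proof of Lemma 1.* Write $g_{ij}=g_{ij}(\hat\beta)$. Let $g^+_{ij}$ be its value when $n_{ij}$ is set to one and the model is refitted. Thus $g^+_{ij}$ is independent of $n_{ij}$, and $n_{ij}g_{ij}^+=n_{ij}g_{ij}$. Put
$$Z_i=\sum_{j\ne i}(n_{ij}-q)g^+_{ij}.$$

*Step 1: the residuals.* Since $1-\sigma(x)\le\psi(x)$,
$$g_{ij}^2\le2|y_{ij}-\hat p_{ij}|+2\varepsilon^2\le2\{y_{ij}\psi(\hat\beta_i-\hat\beta_j)+y_{ji}\psi(\hat\beta_j-\hat\beta_i)\}+2\varepsilon^2.$$
Thus $\sum_{i\ne j}n_{ij}g_{ij}^2\le4F(\hat\beta)+2\varepsilon^2\sum_{i\ne j}n_{ij}$. If $\delta<1$, we use (7) and $\varepsilon\le\delta_0=\delta$. If $\delta=1$, we use $|g_{ij}|\le3$. In both cases
$$E\sum_{i\ne j}n_{ij}g_{ij}^2\le14\,qt^2(\kappa+\sqrt\delta). \tag{9}$$

*Step 2: the second moment of $Z_i$.* We claim that
$$E\,Z_i^2\le2\,E\sum_{j\ne i}n_{ij}g_{ij}^2. \tag{10}$$
We expand the square as in the isometry formula for discrete Skorokhod integrals (Privault, 2008). The $j$th diagonal term is $q(1-q)E(g^+_{ij})^2$, which is at most $E\,n_{ij}g_{ij}^2$.

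For $j\ne k$, let $B_{jk}$ be the value of $g^+_{ij}$ at $n_{ik}=1$ minus its value at $n_{ik}=0$. It depends on neither $n_{ij}$ nor $n_{ik}$. Condition on all variables except these two. Then $g_{ij}^+$ depends only on $n_{ik}$, and $g^+_{ik}$ only on $n_{ij}$. The $(j,k)$ term of the expansion is therefore $q^2(1-q)^2E\,B_{jk}B_{kj}$. These terms add up to at most
$$q^2\sum_{j\ne k}E\,B_{jk}^2=E\sum_kn_{ik}\sum_{j\ne k}n_{ij}B_{jk}^2,$$
where $j$ and $k$ range over the objects other than $i$.

Suppose that $n_{ik}=1$, and delete this game. Then (6) holds for the pair $i,k$ with $z=g_{ik}$. If also $n_{ij}=1$, then $|B_{jk}|$ is $1+2\varepsilon$ times the resulting absolute change in $\hat p_{ij}$. Lemma 3(c) gives $\sum_{j\ne k}n_{ij}|B_{jk}|\le|g_{ik}|$, and so $\sum_{j\ne k}n_{ij}B_{jk}^2\le g_{ik}^2$. This proves (10).

*Step 3: the ranking.* Define
$$s_i=\sum_{j\ne i}\{(1+2\varepsilon)\hat p_{ij}-\varepsilon\}+\frac1q\Big\{\varepsilon'\sum_{j\ne i}(2\hat p_{ij}-1)+\alpha(e^{\hat\beta_i}-1)\Big\}.$$
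The $s_i$ are ordered in the same way as the $\hat\beta_i$, so $s_i=s_{(\hat r_i)}$. Sorting does not increase $\ell_1$ distances. Hence
$$t^2D(\hat r)\le\sum_i|\mu_i-s_i|+\sum_k|s_{(k)}-\mu_{(k)}|\le2\sum_i|\mu_i-s_i|.$$
By (8), $\nabla F(\hat\beta)=0$, and the identity $\sum_jn_{ij}g_{ij}=Z_i+q\sum_jg^+_{ij}$,
$$\mu_i-s_i=\sum_{j\ne i}(p_{ij}-y_{ij})-\frac{Z_i}q+\sum_{j\ne i}(g_{ij}-g^+_{ij}).$$
We bound the expected absolute value of each of the three terms, summed over $i$.

For the first term, $\operatorname{Var}y_{ij}\le p_{ij}p_{ji}$. Also $p\psi(x)+(1-p)\psi(-x)$ is at least the binary entropy of $p$, which is at least $2p(1-p)$. So $\sum_{i\ne j}p_{ij}p_{ji}\le t^2\kappa$. By the Cauchy-Schwarz inequality, the contribution is at most $(t^3\kappa)^{1/2}\le t^2\sqrt{\kappa/d}$.

By (9), (10) and the Cauchy-Schwarz inequality, the second term contributes at most $t^2\sqrt{28(\kappa+\sqrt\delta)/d}$.

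For the third term, let $\Gamma_{ij}$ be the absolute difference between the values of $\hat p_{ij}$ at $n_{ij}=1$ and at $n_{ij}=0$. It is independent of $n_{ij}$, and $|g_{ij}-g^+_{ij}|\le5\Gamma_{ij}$. By Theorem 1, the contribution is at most
$$\frac{10}q\,E\sum_{i<j}n_{ij}\Gamma_{ij}\le\frac{20t}q=\frac{20t^2}d.$$
Adding the three bounds and using $2(1+\sqrt{28})<13$ completes the proof. ∎

## Appendix C

In both proofs we use again that the footrule distance is at least the number of inversions.

*Proof of Lemma 2(a).* The entropy of a game with log-odds $x\ge0$ is $\psi(x)+x\sigma(-x)$. It is decreasing in $x$, and its integral over $(0,\infty)$ is $\pi^2/6$. So if consecutive log-merits differ by at least $1/w$, then
$$\kappa\le\frac wt\cdot\frac{\pi^2}6\le\frac{2w}t. \tag{11}$$
Take $w=\kappa_0t/2$ and $\beta_i=r^*_i/w$, where $r^*$ is a uniformly random permutation. These merits lie in $\mathcal U(\kappa_0)$. Since $w\le t/2$,
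$$\mu_{(k+1)}-\mu_{(k)}=\sigma(k/w)-\sigma((k-t)/w)\ge\sigma(1)-\tfrac12\ge\tfrac15.$$
Thus $5t^2D(r)$ is at least the number of pairs that $r$ and $r^*$ order differently.

We use Le Cam's two-point method. The affinity $\rho(P,P')=\sum\sqrt{PP'}$ is multiplicative over independent observations, and $\sum\min(P,P')\ge\rho^2/2$. The quantity $1-\rho$ is at most the total variation distance, and at most the symmetrized Kullback-Leibler divergence. So two Bernoulli laws with log-odds $x$ and $x'$ satisfy
$$1-\rho\le|\sigma(x)-\sigma(x')|\min(1,|x-x'|).$$

Exchange the objects in positions $k$ and $k+h$. We have
$$\sum_{l\in\mathbb Z}\{\sigma((l+h)/w)-\sigma(l/w)\}=h.$$
Hence the values of $1-\rho$ for games against third objects add up to at most $2h\min(1,h/w)$. The mutual game adds at most $\min(1,h/w)$. A pair is observed with probability $q\le1/2$, so its factor in the affinity of the data is $1-q(1-\rho)\ge e^{-2q(1-\rho)}$. The affinity of the data is therefore at least $e^{-6}$ whenever
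$$h\le h_0=\max\big(1/q,\sqrt{w/q}\,\big).$$

Averaging over $r^*$, any method inverts the objects in positions $k$ and $k+h$ with probability at least $e^{-12}/4$. Since $2\le h_0\le t$, there are at least $c\,th_0$ such pairs of positions. The average risk is at least $c\,h_0/t$, which proves the claim. ∎

*Proof of Lemma 2(b).* Here $\kappa=0$ and $t^2D(\hat r)=\sum_k|\hat r_k-k|$. Put
$$w=\lfloor10^{-8}\,t\sqrt\delta\rfloor,\qquad \nu=qw.$$
Taking $K_0$ large makes $t$, $d$ and ν as large as we need. It suffices to prove that $E\sum_k|\hat r_k-k|\ge c\,t\sqrt{w/q}$. We may assume that this expectation is at most $t\sqrt{w/q}=tw/\sqrt\nu$. Call $k$ *misplaced* if $|\hat r_k-k|>w$. The expected number of misplaced objects is then at most $t/\sqrt\nu$.

*Step 1: the fitted values are crowded.* Let $x_1\le\dots\le x_t$ be the sorted entries of $\hat\beta$. Put $k_0=\lceil t/4\rceil$ and $Q=x_{t+1-k_0}-x_{k_0}$. By Chernoff's bound, with probability at least $1-3^te^{-qt^2/128}$, every two disjoint sets of $k_0$ objects are joined by at least $qt^2/32$ games.

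Apply this to the top and bottom $k_0$ objects of $\hat r$. Since $\psi(x)+\psi(-x)\ge|x|$ and $e^x-x-1\ge|x|-1$, on this event
$$F(\hat\beta)\ge\Big(\frac{\varepsilon qt^2}{32}+\frac{\varepsilon't^2}{16}\Big)Q+\alpha\Big(\frac{tQ}4-t\Big)\ge qt^2\delta_0\Big(\frac Q{32}-1\Big).$$
By (7) and Markov's inequality, $F(\hat\beta)\le120\,qt^2\delta_0/\sqrt\delta$ with probability at least $39/40$. Hence $Q\le4000/\sqrt\delta$ with probability at least $19/20$.

*Step 2: a typical close pair.* Fix an integer $h$ with $1\le h\le\sqrt{w/q}/3000$, and note that $h\le w$. Choose $i$ uniformly from the integers in $[t/3,2t/3]$, independently of the data. There are at least $t/4$ of them. Let $j=i+h$, and consider five events.

1. *We have $x_{i+2w}-x_{i-2w}\le1/10$.* The sum of these differences over the possible values of $i$ is at most $4wQ$. By Step 1 and the choice of $w$, the event fails with probability at most $1/10$.

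2. *Neither $i$ nor $j$ is misplaced.* This fails with probability at most $8/\sqrt\nu$.

3. *At least $\nu/4$ objects in $[i-w,i)$ meet $i$ but not $j$.* Their number is binomial with mean at least $\nu/2$. The event fails with probability at most $e^{-\nu/16}$.

4. *At most $\nu/8$ misplaced objects in $[i-w,i)$ meet $i$.* Let $X_k$ be the number of opponents of $k$ in $(k,k+w]$, so that $EX_k^2\le2\nu^2$. By the Cauchy-Schwarz inequality, $E\sum_kX_kI(k\text{ misplaced})\le\sqrt2\,t\nu^{3/4}$. The event fails with probability $O(\nu^{-1/4})$.

5. *The number $Y$ of games joining $i$ or $j$ to an object of $[i,j]$ is at most $\sqrt\nu/75$.* Since $EY\le2qh\le\sqrt\nu/1500$, this fails with probability at most $1/20$.

For large $K_0$, all five events hold with probability at least $1/2$.

*Step 3: merging the pair.* Let $S$ be the set of objects outside $[i,j]$ that meet exactly one of $i$ and $j$. For $k\in S$ put $\xi_k=n_{ik}-n_{jk}$. Let $\mathcal F$ record $i$, $S$ and the whole design except for these signs. Given $\mathcal F$, the $\xi_k$ are independent fair signs.

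Let $\tilde\beta$ be the least-norm minimizer of $F$ subject to $\beta_i=\beta_j$, and write $\tilde g_{kl}=g_{kl}(\tilde\beta)$. For $k\notin[i,j]$ we have $y_{ik}=y_{jk}$. So the restriction of $F$ to $\{\beta_i=\beta_j\}$ does not depend on the signs, and $\tilde\beta$ is $\mathcal F$-measurable. Also $\tilde g_{ik}=\tilde g_{jk}$ for such $k$.

Constrained optimality gives $\nabla F(\hat\beta)-\nabla F(\tilde\beta)=z(\mathbf e_i-\mathbf e_j)$ for some $z$. The last two terms of (8), evaluated at $\tilde\beta$, are the same for $i$ and $j$. Therefore
$$2z=\sum_{k\neq i}n_{ik}\tilde g_{ik}-\sum_{k\neq j}n_{jk}\tilde g_{jk}\ge T-3Y,\qquad T=\sum_{k\in S}\xi_k\tilde g_{ik}.$$
If $T>3Y$, then $z>0$, and Lemma 3(a) gives $\hat\beta_i>\hat\beta_j$. The pair is then inverted.

*Step 4: inversion has probability bounded below.* Let $V=\sum_{k\in S}\tilde g_{ik}^2$, and suppose that the five events hold. Then at least $\nu/8$ objects $k\in S\cap[i-w,i)$ meet $i$ and are not misplaced. For each of them, $\hat r_i$, $\hat r_j$ and $\hat r_k$ lie in $[i-2w,i+2w]$. So $|\hat\beta_i-\hat\beta_j|$ and $|\hat\beta_i-\hat\beta_k|$ are at most $1/10$. Lemma 3(b) gives $|\tilde\beta_i-\tilde\beta_k|\le1/5$. Since $y_{ik}=1$,
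$$\tilde g_{ik}\ge\frac12-\frac{1+2\varepsilon}{20}\ge\frac14.$$
It follows that $V\ge\nu/128$ and $3Y\le\sqrt\nu/25\le\sqrt V/2$.

The event $\{V>0,\ 3Y\le\sqrt V/2\}$ is $\mathcal F$-measurable, and we have shown that its probability is at least $1/2$. Given $\mathcal F$, the sum $T$ is symmetric, with second moment $V$ and fourth moment at most $3V^2$. On this event the Paley-Zygmund inequality gives $P(T>\sqrt V/2\mid\mathcal F)\ge3/32$. Hence the pair $(i,i+h)$ is inverted with probability at least $3/64$.

There are at least $t/4$ values of $i$. Since $\sqrt{w/q}\ge\sqrt\nu$ is large, there are at least $c\sqrt{w/q}$ values of $h$. The expected number of inversions is therefore at least $c\,t\sqrt{w/q}$, as required. ∎
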